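# Which Signals Delay Lock-in on the Maximin Action?

Claude

*Autonomous unpublished manuscript*

## Abstract

A myopic decision maker who never experiments observes, after each choice, her payoff and a noisy signal of the state. Matsushima (1998) showed that such a learner, if initially optimistic, ends up with the maximin action however accurate the signal is. We ask what the signal is worth before she gets there. We assume finitely many i.i.d. states, full-support signals, and optimistic initial evaluations. Payoffs are averaged separately for each signal, with a gain equal to a small number $\lambda$ divided by the probability of that signal.

Each non-maximin action is then chosen $e^{(J+o(1))/\lambda}$ times, where $J$ is an explicit integral of certainty equivalents. One signal structure gives a weakly larger $J$ than another in all problems if and only if it is at least as informative for two-action Bayesian decisions. If signal probabilities are revised much more slowly than payoffs, we also determine behavior at exponential horizons. One structure then pays weakly more in all problems with one safe and one uncertain action if and only if it is *less noisy* in the sense of Körner and Marton. Both characterizations allow payoffs to be random given the state. With two uncertain actions, no structure is uniformly better than an inequivalent one.

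JEL Classification Numbers: D81, D83.

## 1. Introduction

We consider a decision maker who faces the same problem repeatedly without knowing her payoffs. After each choice she sees a signal about the state that has just occurred. She keeps a payoff evaluation for every pair of an action and a signal, and she weights these evaluations by her current estimate of the signal probabilities. Apart from occasional inertia, she takes the action that looks best.

Matsushima (1998) found a discontinuity in this model. In his example, perfect monitoring of the state leads to the objective best response. Under any full-support signal structure, an optimistic learner who gives lasting weight to recent experience is eventually trapped in the maximin action. For such a learner the final outcome cannot distinguish an excellent signal from a worthless one.

This paper asks *for how long* a signal keeps her out of the trap, and *which signals do so better than others*. Blackwell's (1953) theorem does not answer this. The signal arrives after the choice, and we take the states to be independent over time, so it predicts nothing. Its only function is to decide in which record a payoff is entered.

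We study exponential averaging with gain $\lambda/\pi(\phi)$, where $\pi(\phi)$ is the probability of signal $\phi$. We start from optimistic evaluations and let $\lambda$ tend to zero. The question then has three answers.

First, consider the total number of times that a non-maximin action is chosen. Theorem 1 gives its exponential rate, which does not depend on how fast the signal probabilities are revised. Theorem 3 shows that the resulting ranking of signal structures is exactly their ranking in *two-action* Bayesian decision problems. This is so even though the learner may have many actions and never sees the signal before acting.

Second, consider her average payoff over $e^{r/\lambda}$ periods, when the signal probabilities are revised slowly (Assumption 5). Theorem 5 gives an index, running from the mean to the minimum as $r$ grows, whose unique maximizer she chooses in almost all periods. Theorem 6 shows that, in problems with one safe and one uncertain action, the payoff ranking is exactly the *less noisy* order of information theory. This order is strictly weaker than Blackwell's even with two states. In Theorems 3 and 6, the proofs of necessity use payoffs that are random given the state.

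Third, Theorem 7 shows that the payoff ranking collapses to equivalence when there are two uncertain actions, even if the state determines the payoffs. In particular, for every informative full-support signal, there are a problem and a horizon at which she is strictly better off without it.

The maximin property was obtained independently, without signals, by Sarin and Vahid (1999). Vostroknutov (2012) showed that weighted averaging selects either the highest mean or the highest minimum, depending on the weights. The bias of adaptive learners against risky actions is also studied by Denrell and March (2001) and Haupt and Narayanan (2024). Denrell (2007) related it, under logit choice, to the moment generating function of an exponentially weighted average, which is our main tool as well. Satpathy (2026) gives an example in which a better diagnostic, observed before acting, harms a learner with coarse categories. These works do not characterize a ranking of ex post signals.

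Large deviations of constant-gain algorithms are a classical subject (Dupuis and Kushner (1985), Cho, Williams and Sargent (2002)), and Lemma 2 uses the standard methods. The two orders are also known. The two-action order goes back to Blackwell (1953). It was studied as the zonotope order by Bertschinger and Rauh (2014), and applied to moral hazard by Chen (2025) and Xia (2025). The less noisy order was introduced for broadcast channels by Körner and Marton (1977). We use its local characterization, due to van Dijk (1997) and Makur and Polyanskiy (2018). Our contribution is to compute the rates and to show that the learning process generates exactly these orders.

Section 2 gives an example. Section 3 presents the model and counts the choices of each action. Section 4 characterizes the signals that increase this count. Sections 5 and 6 treat average payoffs. Section 7 discusses almost perfect monitoring and the assumptions.

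## 2. An Example

Take the entrepreneur of Matsushima (1998). A safe action pays 0. An uncertain action pays 100 in a boom and $-100$ in a recession. A boom has probability $p>1/2$, so the uncertain action is objectively better. A binary signal misreports the state with probability $\varepsilon$. We replace his learning rule, which remembers only the last payoff for each signal, by averaging with a small gain.

She can give up the uncertain action in two ways. If its evaluations are negative for *both* signals, she drops it forever. If only their average under the true signal probabilities is negative, she drops it until a run of favorable signals makes it look attractive again.

Let $\lambda$ tend to zero first, and then $\varepsilon$. To leading order in the exponent, Theorem 1 and Proposition 8 say that she chooses the uncertain action
$$\varepsilon^{-(p\log 2)/\lambda}$$
times in total. If she revises the signal probabilities slowly, Theorem 5 and Proposition 8 say that it remains her usual choice for
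$$\varepsilon^{-(p\log 2p)/\lambda}$$
periods. Thus the discontinuity at $\varepsilon=0$ takes the form of a very high power of $1/\varepsilon$.

Now compare two auditors. Auditor S always reports and is wrong with probability 0.3. Auditor E is silent with probability 3/4, independently of the state, and otherwise is wrong with probability 0.1. With equally likely states, a Bayesian guesses correctly with probability 0.7 using S, and only 0.6 using E. By Theorem 3, there is therefore a problem in which S induces exponentially more choices of the uncertain action.

Nevertheless, E is less noisy than S, as we check in Section 5. A slow reviser's limiting average payoff is therefore at least as high with E, whatever the prior, the horizon, and the payoffs of the safe and the uncertain action.

## 3. Assumptions and the Basic Theorem

Fix a finite set $\Omega$ of at least two states. A *problem* consists of a finite set $A$ of actions, a full-support distribution $p$ on $\Omega$, and a finitely supported payoff distribution $F(\cdot|a,\omega)$ for each action and state. Payoffs are *state-determined* if all these distributions are point masses. A *signal structure* $q$ consists of a finite set $\Phi$ and distributions $q(\cdot|\omega)$ on it. Write
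$$\pi(\phi)=(pq)(\phi)=\sum_\omega p(\omega)q(\phi|\omega).$$

In period $t$ the decision maker chooses $a(t)$ and then observes a signal $\phi(t)$ and a payoff $u(t)$.

**Assumption 1:** In each period the state is drawn from $p$, independently of the past and of the current choice. Given the state and the action, the signal and the payoff are drawn independently from $q$ and $F$. All the probabilities $q(\phi|\omega)$ are positive.

Every signal structure in this paper has full support in this sense. The case of no signal is $|\Phi|=1$. Let $u_a$ be the random payoff of $a$, with mean $\mu(a)$ and minimum $\underline v(a)$. The *maximin value* is $v^*=\max_a\underline v(a)$. An action is *safe* if $u_a$ is constant, and *uncertain* otherwise.

At the start of period $t$ she holds payoff evaluations $v_t(a,\phi)$ and a probability evaluation $\delta_t$ on $\Phi$. Her subjective expected payoff is
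$$V_t(a)=\sum_\phi\delta_t(\phi)v_t(a,\phi).$$

**Assumption 2:** In each period after the first, independently with a fixed probability $\eta\in[0,1)$, she repeats her previous action. In all other periods she *optimizes*, that is, chooses a maximizer of $V_t$.

Ties may be broken by any rule based on the past.

**Assumption 3:** Each $v_1(a,\phi)$ is a fixed number no smaller than the largest payoff of $a$. If $(a(t),\phi(t))=(a,\phi)$, then
$$v_{t+1}(a,\phi)=v_t(a,\phi)+\frac{\lambda}{\pi(\phi)}\big(u(t)-v_t(a,\phi)\big),$$
where $0<\lambda<\min_\phi\pi(\phi)$. The other evaluations are unchanged.

We call a period in which $a$ is chosen a *trial* of $a$. Under Assumption 3, every record reflects roughly the last $1/\lambda$ trials, whether its signal is rare or common. Subsection 7.2 shows that any other dependence of the gain on $\pi(\phi)$ makes pure noise matter.

**Assumption 4:** $\delta_{t+1}(\phi)=(1-\theta)\delta_t(\phi)+\theta\,\mathbf 1\{\phi(t)=\phi\}$. Here $\delta_1$ is arbitrary, and $\theta\in(0,1]$ may depend on $\lambda$ in any way.

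All payoffs and evaluations lie in a fixed interval, whose length we denote by $R>0$. Moreover, $v_t(a,\phi)\ge\underline v(a)$ always.

For $z>0$, define
$$C_a(z|\phi)=-\frac1z\log E[e^{-zu_a}\mid\phi],\qquad \bar C_a(z)=\sum_\phi\pi(\phi)C_a(z|\phi),$$
and extend both continuously to $z=0$. Thus $C_a(z|\phi)$ is the conditional certainty equivalent at constant absolute risk aversion $z$. It is smooth on $[0,\infty)$, and near zero
$$C_a(z|\phi)=E[u_a|\phi]-\tfrac z2\operatorname{Var}(u_a|\phi)+O(z^2).\tag{1}$$
If $a$ is uncertain, full support implies that $C_a(\cdot|\phi)$ is strictly decreasing and that
$$\lim_{z\to\infty}z\big(C_a(z|\phi)-\underline v(a)\big)=-\log\Pr(u_a=\underline v(a)\mid\phi)\in(0,\infty).\tag{2}$$
For $y>\underline v(a)$, with $x^+=\max\{x,0\}$, define
$$J_a(y)=\int_0^\infty\sum_\phi\pi(\phi)\big(C_a(z|\phi)-y\big)^+dz,\qquad I_a(y)=\int_0^\infty\big(\bar C_a(z)-y\big)^+dz.$$
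Both are finite and continuous in $y$. We add a superscript $q$ when signal structures are compared.

Let $N(a)$ be the total number of trials of $a$ over the infinite horizon.

**Theorem 1:** *Under Assumptions 1 through 4, if $\underline v(a)<v^*$, then*
$$\lambda\log(1+N(a))\to J_a(v^*)\quad\text{in probability as }\lambda\to0.$$

To interpret the rate, imagine an investor with risk aversion $z$ who sees the signal *before* choosing between $a$ and the sure amount $v^*$. Her surplus over $v^*$ is $(C_a(z|\phi)-v^*)^+$. The rate is this surplus, averaged over signals and integrated over all degrees of risk aversion.

For the proof, draw in advance, for each action, an independent i.i.d. sequence of signal–payoff pairs. Let the $n$-th trial of the action reveal the $n$-th pair. By Assumption 1, this gives the process its correct law.

Fix $a$, and let $X_n(\phi)$ be the evaluation produced by its first $n$ pairs. Then $X_n$ is a Markov chain, defined for all $n$, whose law does not involve $\theta$, $\eta$, or the other actions. Let
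$$\tau_a(y)=\min\{n\ge0:\max_\phi X_n(\phi)\le y\},\qquad \bar\tau_a(y)=\min\Big\{n\ge0:\sum_\phi\pi(\phi)X_n(\phi)\le y\Big\}.$$

**Lemma 2:** *Under Assumptions 1 and 3, for $y>\underline v(a)$,*
$$\lambda\log(1+\tau_a(y))\to J_a(y),\qquad\lambda\log(1+\bar\tau_a(y))\to I_a(y)$$
*in probability. The upper bounds hold uniformly over all $X_0$ with coordinates in the fixed interval, optimistic or not.*

**Proof:** We omit $a$ and treat the two cases together.

- For $\tau$, put $K=J$ and $s_\phi(y)=\min\{z\ge0:C(z|\phi)\le y\}$.
- For $\bar\tau$, put $K=I$ and, for every $\phi$, $s_\phi(y)=\min\{z\ge0:\bar C(z)\le y\}$.

In both cases, writing $x_\phi=C(s_\phi|\phi)$, we have
$$K(y)=\sum_\phi\pi(\phi)\int_0^{s_\phi}\big(C(z|\phi)-y\big)dz=\sum_\phi\pi(\phi)\int_0^{s_\phi}\big(C(z|\phi)-x_\phi\big)dz.\tag{3}$$
Also, $\max_\phi x_\phi\le y$ in the first case, and $\sum_\phi\pi(\phi)x_\phi\le y$ in the second.

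Condition on the signals of the first $n$ trials. Consider one signal $\phi$, and omit it from the notation. Let $\gamma=\lambda/\pi(\phi)$, and let $Y_0,\dots,Y_{k-1}$ be the payoffs that came with this signal, the latest first. These payoffs are conditionally independent, both within and across signals, and
$$X_n=(1-\gamma)^kX_0+\sum_{j<k}\gamma(1-\gamma)^jY_j.$$
Put $z_j=s(1-\gamma)^j$. Then
$$sX_n=z_kX_0+\gamma\sum_{j<k}z_jY_j.\tag{4}$$
Since $\gamma z_j=z_j-z_{j+1}\le\gamma s$, every Lipschitz function $f$ on $[0,s]$ satisfies
$$\gamma\sum_{j<k}z_jf(z_j)=\int_{z_k}^sf(z)\,dz+O(\lambda),\tag{5}$$
uniformly in $k$.

*Lower bound.* Use $s_\phi=s_\phi(y)$. By (4), (5), and $X_0\ge C(z)$,
$$-\log E\,e^{-sX_n/\gamma}=\frac{z_kX_0}\gamma+\sum_{j<k}z_jC(z_j)\ge\frac1\gamma\int_0^sC(z)\,dz-O(1).$$
Multiply the expectations over signals, apply Markov's inequality, and remove the conditioning. By (3),
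$$\Pr\Big(\sum_\phi\pi(\phi)s_\phi\big(X_n(\phi)-y\big)\le0\Big)\le e^{-K(y)/\lambda+O(1)},$$
uniformly in $n$. This event occurs whenever $X_n$ is in the target set. For $0<\xi<K(y)$, a union bound shows that the target is reached within $e^{(K(y)-\xi)/\lambda}$ trials with vanishing probability. If $K(y)=0$, no lower bound is needed.

*Upper bound.* Take $\xi>0$ with $y-\xi>\underline v$, and now use $s_\phi=s_\phi(y-\xi)$ and the corresponding $x_\phi$. Choose $\kappa\in(0,\xi]$ with $2\kappa\max_\phi s_\phi\le\xi$. Choose $L>0$ with $Re^{-L/2}\le\kappa/2$, and put $n=\lceil L/\lambda\rceil$. On the event
$$\mathcal E=\{|X_n(\phi)-x_\phi|\le\kappa\text{ for all }\phi\},$$
the chain is in the target set for $y$.

For small $\lambda$, with probability at least $1/2$, each signal $\phi$ occurs at least $\pi(\phi)n/2$ times. Condition on such a signal sequence, so that $(1-\gamma)^k\le e^{-L/2}$, and call the conditional law $P$. Let $G(z)=zC(z)$. Define $Q$ by multiplying the law of each $Y_j$ by $e^{-z_jY_j+G(z_j)}$.

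Under $Q$ the payoffs are still independent, and $Y_j$ has mean $G'(z_j)$. By (4) and (5),
$$E_QX_n=C(s)+(1-\gamma)^k\big(X_0-C(z_k)\big)+O(\lambda).$$
For $s=0$ this formula is immediate. The variance of $X_n$ under $Q$ is at most $R^2\gamma$. Hence $Q(\mathcal E)\ge1/2$ for small $\lambda$.

On $\mathcal E$, again by (4) and (5), the contribution of one signal to $\log(dP/dQ)$ is
$$\begin{aligned}\sum_{j<k}z_j\big(Y_j-C(z_j)\big)&=\frac1\gamma\Big[sX_n-\int_0^sC-\int_0^{z_k}(X_0-C)+O(\lambda)\Big]\\&\ge-\frac1\gamma\Big[\int_0^s(C-x)+2s\kappa\Big]\end{aligned}$$
for small $\lambda$. It is exactly zero if $s=0$. By (3), therefore,
$$\Pr(\mathcal E)\ge\tfrac14e^{-(K(y-\xi)+\xi)/\lambda},$$
uniformly in $X_0$. By the Markov property, the target is reached within $\lceil e^{(K(y-\xi)+2\xi)/\lambda}\rceil$ blocks of $n$ trials with probability tending to one. Let $\xi\to0$ and use the continuity of $K$. **Q.E.D.**

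**Proof of Theorem 1:** Take $\xi>0$ with $v^*-2\xi>\underline v(a)$.

A maximin action always has subjective expected payoff at least $v^*$. Hence $a$ is not a maximizer when all its evaluations are below $v^*$. Let $m=\lfloor\xi\min_\phi\pi(\phi)/(\lambda R)\rfloor$, so that $m$ trials move an evaluation by at most $\xi$.

Suppose that the number of trials of $a$ reaches $\tau_a(v^*-2\xi)$. With probability at least $1-\eta^m$, she optimizes in one of the next $m$ periods. At the first such period, all evaluations of $a$ are at most $v^*-\xi$. She chooses another action, these evaluations freeze, and she never returns to $a$. Thus
$$\Pr\big(N(a)\le\tau_a(v^*-2\xi)+m\big)\to1.\tag{6}$$

For the opposite inequality we adapt the argument by runs of Matsushima (1998). Suppose that $v_t(a,\phi)>v^*+3\xi$ for some $\phi$. Choose positive integers $M_1,M_2$ with $R(1-\theta)^{M_1}\le\xi$ and $R(1-\lambda)^{M_2}\le\xi$. Consider the event that, in each of the $M_1+|A|M_2+1$ periods starting at $t$, she optimizes, sees $\phi$, and receives the minimal payoff of the chosen action. For fixed $\lambda$, its conditional probability has a positive lower bound independent of the history.

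Suppose that this event occurs and $a$ is not chosen during it. After the first $M_1$ periods, $|V(b)-v(b,\phi)|\le\xi$ for every action $b$. In the remaining periods, some $b\ne a$ is chosen more than $M_2$ times. At the last of these choices, $v(b,\phi)\le\underline v(b)+\xi$, and so
$$V(b)\le v^*+2\xi<V(a).$$
This contradicts optimization.

Applying this to successive blocks shows that $a$ is almost surely chosen again. Hence $N(a)\ge\tau_a(v^*+3\xi)$ almost surely. Combine this with (6) and Lemma 2, and let $\xi\to0$. **Q.E.D.**

## 4. Characterization

We now identify the signal structures that raise the rate in Theorem 1. Write $q\succeq_2q'$ if, for every $w\in\mathbb R^\Omega$,
$$\sum_{\phi}\Big(\sum_\omega w(\omega)q(\phi|\omega)\Big)^+\ge\sum_{\phi'}\Big(\sum_\omega w(\omega)q'(\phi'|\omega)\Big)^+.$$
For any full-support prior, this is equivalent to
$$E\big(E[w|\phi]\big)^+\ge E\big(E[w|\phi']\big)^+\quad\text{for all }w.\tag{7}$$
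It says that every Bayesian who sees the signal before choosing between two actions weakly prefers $q$.

**Theorem 3:** *Fix a full-support $p$ and full-support structures $q,q'$. Then $J_a^q(v^*)\ge J_a^{q'}(v^*)$ holds for every problem with this $p$ and every action with $\underline v(a)<v^*$, if and only if $q\succeq_2q'$. If $q\succeq_2q'$ fails, the inequality fails in a problem with one safe and one uncertain action.*

**Proof:** Suppose that (7) holds. Fix $z>0$, and let
$$f(\omega)=E[e^{-z(u_a-v^*)}\mid\omega],\qquad Z=E[f|\phi].$$
By conditional independence and direct integration,
$$z\big(C_a(z|\phi)-v^*\big)^+=(-\log Z)^+=(1-Z)^++\int_0^1\frac{(k-Z)^+}{k^2}\,dk.$$
Take expectations, apply (7) to $w=k-f$ for each $k\in(0,1]$, divide by $z$, and integrate over $z$. This proves sufficiency.

For necessity, fix $w$, and let $C_w$ denote the certainty equivalent of the payoff $w(\omega)$. Let the safe action pay 0. Let action $a$ pay $\alpha w(\omega)-M\zeta$, where $\alpha>0$ and $\zeta$ is an independent Bernoulli variable with mean $e^{-M}$. For large $M$ we have $\underline v(a)<0=v^*$, and
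$$C_a(z|\phi)=\alpha C_w(\alpha z|\phi)+B_M(z),\qquad B_M(z)=-\tfrac1z\log\big(1-e^{-M}+e^{M(z-1)}\big).$$
As $M\to\infty$, $B_M(z)$ tends to 0 for $0<z<1$ and to $-\infty$ for $z>1$. Also, $B_M\le0$ everywhere, and $B_M(z)\le-M/2$ for $z\ge2$. Dominated convergence gives
$$\lim_{\alpha\to0}\lim_{M\to\infty}\frac{J_a^q(0)}\alpha=\lim_{\alpha\to0}\int_0^1\sum_\phi\pi(\phi)\big(C_w(\alpha z|\phi)\big)^+dz=E\big(E[w|\phi]\big)^+.$$
The same holds for $q'$. A violation of (7) therefore gives $J_a^q(0)<J_a^{q'}(0)$ for some $\alpha$ and $M$. **Q.E.D.**

The order $\succeq_2$ coincides with Blackwell's for two states, but is strictly weaker for three (Bertschinger and Rauh (2014)). Full support does not remove the difference. Premultiplying both signal matrices by a positive invertible stochastic matrix preserves both orders in both directions.

## 5. The Middle Run

Theorem 1 counts trials but does not say when they occur. To determine payoffs, we now suppose that the probability evaluation is steady.

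**Assumption 5:** As $\lambda\to0$, $\theta/\lambda\to0$ and $\lambda\log\theta\to0$.

For example, $\theta=\lambda^2$. The second condition only ensures that $\delta_1$ is forgotten in subexponential time.

For $r>0$, define the index
$$W(a,r)=\sup_{s>0}\frac1s\Big(\int_0^s\bar C_a(z)\,dz-r\Big).\tag{8}$$
Its form is related to the entropic value-at-risk of Ahmadi-Javid (2012). For a safe action it equals the payoff.

**Lemma 4:** *Under Assumption 1, for an uncertain action $a$, there is a unique $s>0$ such that*
$$\int_0^s\big(\bar C_a(z)-\bar C_a(s)\big)dz=r.\tag{9}$$
*It attains the supremum in (8), and $W(a,r)=\bar C_a(s)$ and $I_a(W(a,r))=r$. As $r$ increases from 0 to $\infty$, so does $s$, and $W(a,r)$ decreases strictly from $\mu(a)$ to $\underline v(a)$.*

**Proof:** The left side of (9) equals $I_a(\bar C_a(s))$. It is continuous and strictly increasing in $s$, and it vanishes at zero. By monotone convergence it tends to $\int_0^\infty(\bar C_a-\underline v(a))$, which is infinite by (2). For the solution $s$ and any $s'>0$,
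$$\int_0^{s'}\big(\bar C_a(z)-\bar C_a(s)\big)dz\le r,$$
with equality at $s'=s$. The assertions follow. **Q.E.D.**

Consequently, for $y>\underline v(a)$, we have $I_a(y)>r$ if $y<W(a,r)$, and $I_a(y)<r$ if $y>W(a,r)$.

**Theorem 5:** *Under Assumptions 1 through 5, suppose that $a^*$ uniquely maximizes $W(\cdot,r)$. As $\lambda\to0$, the fraction of the first $T=\lfloor e^{r/\lambda}\rfloor$ periods in which $a^*$ is chosen tends to one in probability.*

**Proof:** Write $\bar v_t(a)=\sum_\phi\pi(\phi)v_t(a,\phi)$. Choose $y<W(a^*,r)$ and $\xi>0$ so that $W(a,r)<y-4\xi$ for all $a\ne a^*$. If $a^*$ is uncertain, we also take $y>\underline v(a^*)$.

With probability tending to one, $\bar v_t(a^*)>y$ for all $t\le T$. For an uncertain $a^*$, this follows from Lemma 2 and $I_{a^*}(y)>r$. For a safe $a^*$, it holds surely.

Let $t_0=\lceil\theta^{-2}\rceil$, which is $e^{o(1/\lambda)}$. Uniformly in $t\ge t_0$, we have $E\delta_t\to\pi$. The variable $\delta_t(\phi)$ is a constant plus a weighted sum of independent indicators, and the squared weights sum to at most $\theta$. Hoeffding's inequality gives
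$$\Pr\big(|\delta_t(\phi)-E\delta_t(\phi)|>\kappa\big)\le2e^{-2\kappa^2/\theta}.$$
Since $\theta/\lambda\to0$, a union bound shows that, with probability tending to one,
$$|V_t(a)-\bar v_t(a)|\le\xi\quad\text{for all }a\text{ and all }t\in[t_0,T].$$
On these two events, an action with $\bar v_t(a)\le y-3\xi$ cannot be a maximizer in a period $t\in[t_0,T]$.

Fix $a\ne a^*$, and take $r'\in(I_a(y-4\xi),r)$. Apply the uniform upper bound of Lemma 2 from period $t_0$. With probability tending to one, at most $e^{r'/\lambda}$ further trials of $a$ occur before $\bar v_t(a)\le y-4\xi$.

The next $m=\lfloor\xi/(\lambda R)\rfloor$ trials raise $\bar v_t(a)$ by at most $\xi$. With probability at least $1-\eta^m$, she optimizes within $m$ periods. On the two events above, she then does not choose $a$ again through period $T$. Thus, with probability tending to one, $a$ is chosen at most $t_0+e^{r'/\lambda}+m=o(T)$ times. **Q.E.D.**

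Her expected average payoff therefore converges to $\mu(a^*)$. We denote this limit by $U^q(r)$. It is defined whenever the maximizer is unique.

Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence. The structure $q$ is *less noisy* than $q'$ if
$$D(pq\,\|\,\tilde pq)\ge D(pq'\,\|\,\tilde pq')\quad\text{for all distributions }p,\tilde p\text{ on }\Omega.$$

We will use the function $\Psi_q(p)=\sum_\phi(pq)(\phi)\log(pq)(\phi)$. If $w$ has mean zero under $p$ and $Z=E[w|\phi]$, then the prior $p(1+tw)$ induces the signal distribution $\pi(1+tZ)$. Hence, for $n\ge2$,
$$\frac{d^n}{dt^n}\Psi_q\big(p(1+tw)\big)\Big|_{t=0}=(-1)^n(n-2)!\,E[Z^n].\tag{10}$$

**Theorem 6:** *Under Assumptions 1 through 5, for any fixed $r>0$, the following are equivalent.*

*(i) $q$ is less noisy than $q'$.*

*(ii) $W^q(a,r)\ge W^{q'}(a,r)$ for every problem and every action.*

*(iii) $U^q(r)\ge U^{q'}(r)$ in every problem with one safe and one uncertain action for which both are defined.*

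In particular, the ranking is the same at every horizon.

**Proof:** *(i) implies (ii).* Fix $z>0$. Let $f(\omega)=E[e^{-zu_a}|\omega]$ and $\tilde p=pf/E[f]$. Then
$$E[e^{-zu_a}|\phi]=E[f]\,\frac{(\tilde pq)(\phi)}{(pq)(\phi)},$$
and therefore
$$z\bar C_a^q(z)=-\log E[f]+D(pq\,\|\,\tilde pq).$$
Neither $f$ nor $\tilde p$ depends on $q$. Thus $\bar C_a^q\ge\bar C_a^{q'}$, and (8) gives (ii).

*(ii) is equivalent to (iii).* Let the safe action pay $c$, and assume (ii). If $\mu(a)\le c$, both structures select the safe action. If $\mu(a)>c$, then $a$ is the better action, and $q$ selects it whenever $q'$ does. Conversely, if (ii) fails for $a$, then $a$ is uncertain, and we can choose $c$ with
$$W^q(a,r)<c<W^{q'}(a,r)<\mu(a).$$
Then $U^q(r)=c<\mu(a)=U^{q'}(r)$.

*(ii) implies (i).* We first show that
$$\operatorname{Var}E[w|\phi]\ge\operatorname{Var}E[w|\phi']\quad\text{for every full-support }p\text{ and every }w.\tag{11}$$
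Otherwise, (1) and the law of total variance give $p$, $w$ and $z_0>0$ such that $\bar C_w^q<\bar C_w^{q'}$ on $(0,z_0]$.

Let $\zeta$ be an independent fair $\pm1$ variable. Let $B(z)$ be its certainty equivalent, and let $s_0$ solve (9) for $\zeta$. Let action $a$ pay $\alpha w(\omega)+\zeta$, with $\alpha=z_0/s_0$. Then
$$\bar C_a^q(z)=\alpha\bar C_w^q(\alpha z)+B(z).$$
The first term is nonincreasing, so the solution $s$ of (9) for $a$ under $q$ satisfies $s\le s_0$. Hence $\bar C_a^{q'}>\bar C_a^q$ on $(0,s]$, and
$$W^{q'}(a,r)\ge\frac1s\Big(\int_0^s\bar C_a^{q'}-r\Big)>\frac1s\Big(\int_0^s\bar C_a^q-r\Big)=W^q(a,r).$$
This contradicts (ii), and so (11) holds.

The remaining step is the known local characterization cited in the introduction. By (11) and (10) with $n=2$, the function $\Psi_q-\Psi_{q'}$ is convex on the interior of the simplex. Since
$$D(pq\,\|\,\tilde pq)=\Psi_q(p)-\Psi_q(\tilde p)-\nabla\Psi_q(\tilde p)\cdot(p-\tilde p),$$
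the less noisy inequality holds there. It extends to the boundary by continuity. **Q.E.D.**

Return to the auditors of Section 2. Code the states as $\pm1$, with mean $b$. For a binary report with error probability $(1-\rho)/2$,
$$\operatorname{Var}E[\omega|\phi]=\frac{\rho^2(1-b^2)^2}{1-\rho^2b^2}.$$
This gives $0.16(1-b^2)^2/(1-0.16b^2)$ for S. Allowing for silence, it gives $0.16(1-b^2)^2/(1-0.64b^2)$ for E. Every $w$ is affine in $\omega$, so (11) holds, and E is less noisy than S.

## 6. Two Uncertain Actions

Against a safe alternative, the only possible mistake in Theorem 5 is to abandon a good uncertain action. With two uncertain actions, a signal may raise the index of the worse one by more. We show that this can always happen. Two structures are *equivalent* if each is a garbling of the other. By Blackwell (1953), this holds if and only if they induce the same distribution of posteriors at some, and then every, full-support prior.

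**Theorem 7:** *Under Assumptions 1 through 5, the structures $q$ and $q'$ are equivalent if and only if $U^q(r)\ge U^{q'}(r)$ for every $r>0$ and every problem with two uncertain actions and state-determined payoffs for which both are defined.*

Taking $q'$ to be the absence of a signal, we see that every informative full-support structure is sometimes strictly worse than none. The problem and the horizon depend on the structure.

**Proof:** Equivalent structures give the same index, and so the same $U$. Conversely, assume the payoff inequality. Identify an action with its payoff vector $u\in\mathbb R^\Omega$, and put
$$\Delta(u)=\mu(u)-W^q(u,r),\qquad\Delta'(u)=\mu(u)-W^{q'}(u,r).$$
By (8) and Lemma 4, both are unchanged by adding constants, positively homogeneous, and positive for nonconstant $u$.

*Step 1: For given $p$ and $r$, the ratio $\Delta(u)/\Delta'(u)$ is the same for all nonconstant $u$.*

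Otherwise, by rescaling, we find $u_1,u_2$ with $\Delta'(u_1)=\Delta'(u_2)$ and $\Delta(u_1)>\Delta(u_2)$. Add a constant to $u_1$ so that
$$0<\mu(u_1)-\mu(u_2)<\Delta(u_1)-\Delta(u_2).$$
Then $q'$ selects $u_1$, while $q$ selects the worse action $u_2$. This is a contradiction.

*Step 2: $\Psi_q-\Psi_{q'}$ is linear on an open set of priors.*

Fix a state $\omega_0$. Let $\mathcal O$ be the set of full-support priors for which the posterior of $\omega_0$ is below $1/2$ after every signal of either structure. This set is open, and it is nonempty because $q$ and $q'$ have full support.

Fix $p\in\mathcal O$, and take $u_1=\mathbf 1\{\omega\ne\omega_0\}$ and $u_2=\mathbf 1\{\omega=\omega_0\}$. Let
$$H_i=-\sum_\phi\pi(\phi)\log\Pr(u_i=0\mid\phi),$$
and define $H_i'$ in the same way for $q'$. Then $H_1,H_1'>\log2>H_2,H_2'>0$.

By (2), $z\bar C_{u_i}^q(z)\to H_i$. As $r\to\infty$, Lemma 4 therefore gives $r=(H_i+o(1))\log s$ and $W^q(u_i,r)=(H_i+o(1))/s$. Thus
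$$W^q(u_i,r)=e^{-r/H_i+o(r)},\qquad W^{q'}(u_i,r)=e^{-r/H_i'+o(r)}.$$
Step 1 says that
$$\frac{W^q(u_1,r)-W^{q'}(u_1,r)}{\Delta'(u_1)}=\frac{W^q(u_2,r)-W^{q'}(u_2,r)}{\Delta'(u_2)},$$
and both denominators have positive limits. For large $r$, the right side is smaller than $e^{-r/\log2}$ in absolute value. If $H_1\ne H_1'$, the left side has absolute value $e^{-r/\max\{H_1,H_1'\}+o(r)}$, which is larger. Hence $H_1=H_1'$ throughout $\mathcal O$.

By Bayes' rule,
$$H_1=\Psi_q(p)-\log p(\omega_0)-\sum_\phi(pq)(\phi)\log q(\phi|\omega_0).$$
The last sum is linear in $p$, which proves the claim.

*Step 3: The structures are equivalent.*

Fix $p\in\mathcal O$ and a $w$ with mean zero. By Step 2 and (10), the bounded variables $E[w|\phi]$ and $E[w|\phi']$ have the same moments, and hence the same distribution. Every linear function of the posterior thus has the same law under both structures. By the Cramér–Wold theorem, so does the posterior itself. **Q.E.D.**

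## 7. Discussions

### 7.1. Almost Perfect Monitoring

Both rates have closed forms near perfect monitoring. Write $\log^+x=\log\max\{x,1\}$.

**Proposition 8:** *Let payoffs be state-determined, let $\Phi=\Omega$, and let $q(\phi|\omega)=\varepsilon$ for $\phi\ne\omega$. Put $d(\omega)=u_a(\omega)-\underline v(a)$ and*
$$\Lambda(h)=\sum_\omega p(\omega)\log^+\frac{d(\omega)}h.$$
*As $\varepsilon\to0$, $J_a(y)/\log(1/\varepsilon)\to\Lambda(y-\underline v(a))$ for $y>\underline v(a)$. If also $y<\mu(a)$, then $I_a(y)/\log(1/\varepsilon)\to\Lambda(h)$, where $h$ solves $E\min\{d,h\}=y-\underline v(a)$.*

**Proof:** Normalize $\underline v(a)=0$, and let $\ell=\log(1/\varepsilon)$. Given $\phi$, the state $\phi$ has posterior tending to one, and every other state has posterior of exact order $\varepsilon$. Hence
$$C_a(x\ell|\phi)\to\min\{d(\phi),1/x\}\quad\text{for every }x>0.$$
For small $\varepsilon$ we have $\Pr(u_a=0|\phi)\ge\varepsilon^2$, so $C_a(x\ell|\phi)\le2/x$ for all $x$. After the substitution $z=x\ell$, the integrands of $J_a(y)$ and $I_a(y)$ are therefore bounded and vanish for $x>2/y$. By dominated convergence, each limit equals
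$$\sum_\omega p(\omega)\int_0^{1/h}\big(\min\{d(\omega),1/x\}-\min\{d(\omega),h\}\big)dx=\Lambda(h),$$
with $h=y$ in the first case and the stated $h$ in the second. **Q.E.D.**

In Section 2, $d$ equals 200 in a boom and 0 in a recession. The two values of $h$ are 100 and $100/p$, which give $p\log2$ and $p\log2p$.

### 7.2. The Choice of the Gain

Suppose that the gain for signal $\phi$ were $\lambda/g(\pi(\phi))$, for some positive function $g$ on $(0,1]$. The proofs for $\tau_a$ and $N(a)$ use only that each gain is a fixed multiple of $\lambda$. Theorem 1 therefore holds with the weights $\pi(\phi)$ in $J_a$ replaced by $g(\pi(\phi))$.

A signal that is independent of the state then multiplies the rate by $\sum_\phi g(\pi(\phi))/g(1)$. This factor equals one for all such signals only if $g(x)+g(x')=g(x+x')$ whenever $x+x'\le1$. A positive additive function is linear. Within this family, Assumption 3 is thus the only rule, up to the scale of $\lambda$, that treats a coin toss as no information.

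### 7.3. Further Remarks

We have taken the gains as part of the learning rule, and have not modeled how they come to match the signal frequencies. All comparisons concern the limit $\lambda\to0$, so equal rates may conceal subexponential differences.

Two questions remain open. Theorems 1 and 3 cover every $\theta$, but we have not determined average payoffs when $\theta$ is comparable to $\lambda$ or larger. Also, sufficiency in Theorems 3 and 6 applies to state-determined payoffs, but we have not shown that the same orders are necessary within that smaller class.
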